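\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\AC}{A_{\mathsf{C}}}
\newcommand{\own}{\operatorname{own}}

\begin{document}
\title{Coded Graph Analytics with Linear Aggregation:\\ An $r$-th Root Law for Sparse Random Graphs on Large Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many graph algorithms a vertex needs only the sum of the messages from its neighbors. We show that this changes the form of the computation--communication trade-off in distributed graph processing. We consider $K$ servers on a shared multicast link, each Mapping at most a fraction $r/K$ of the vertices and Reducing a fraction $1/K$. Messages are arbitrary elements of a finite abelian group. The number of vertices tends to infinity first, with $K$, $r$ and the average degree $d$ fixed. For the Erd\H{o}s--R\'enyi model, delivering every message is known to cost $\frac dr(1-\frac rK)$ symbols per vertex. For $d\ge1$ we give a linear Shuffle that delivers the sums with at most $(rd)^{1/r}-1+1/r$ symbols per vertex. Redundancy therefore divides the exponent of the degree, even when most sums have no two terms on a common server. We also prove a converse that allows nonlinear and interactive Shuffles and graph-dependent allocations. If $d\to\infty$, $r=d^{o(1)}$ and $K=\omega(r^2d^{1/r})$, the optimal load is $\Theta(d^{1/r})$ for bounded $r$ and $(1+o(1))(d^{1/r}-1)$ for $r\to\infty$. For graph-independent allocations, we determine the optimal load within absolute constants for all $d>0$ and $r\le K/2$. A similar upper bound holds for arbitrary loopless graphs with bounded average degree, sublinear maximum degree and random vertex IDs.
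\end{abstract}

\section{Introduction}
Graph processing systems such as Pregel \cite{pregel} spread the vertices of a graph over many servers and update each vertex from messages produced by its neighbors. Moving these messages is often the most expensive part of a job. Prakash, Reisizadeh, Pedarsani and Avestimehr \cite{prakash} showed how redundant computation reduces this cost. Suppose that each vertex is Mapped at $r$ of the $K$ servers. For an Erd\H{o}s--R\'enyi graph of average degree $d$, their coded Shuffle asymptotically uses
\begin{equation}\label{eq:old}
\frac dr\Big(1-\frac rK\Big)
\end{equation}
message lengths per vertex. They proved that this inverse-linear law is optimal when the allocation is independent of the graph and each message must be recovered separately.

Their main application, PageRank, needs only the \emph{sum} of the messages arriving at each vertex. Practical systems exploit this through \emph{combiners}, which add up a server's messages for a common destination before the Shuffle. The first question in the conclusion of \cite{prakash} is how combining interacts with coding on a graph. That discussion points to compressed coded distributed computing \cite{ccdc}, in which the two gains multiply.

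On a large cluster, such a product rule predicts no improvement over \eqref{eq:old}. If $K\gg r^2d^2$, then under the allocation of \cite{prakash} no two neighbors of a typical vertex share a server, so there is nothing to combine. We show that a large improvement is possible nevertheless. With the same allocation, one round of linear coding achieves
\begin{equation}\label{eq:new}
(rd)^{1/r}-1+\frac1r
\end{equation}
symbols per vertex, for every fixed $d\ge1$, as the number of vertices grows. For $d=1000$ and $r=5$ this is below $4.7$, whereas \eqref{eq:old} is close to $200$ on a large cluster. A computation load of order $\log d$, in place of order $d$, suffices to bring the traffic below one symbol per vertex.

A small example shows where the gain comes from. Take four servers, and let $v_{ab}\in\mathbb F_3$ be known to servers $a$ and $b$. A listener wants the three sums $v_{12}+v_{34}$, $v_{13}+v_{24}$ and $v_{14}+v_{23}$. No server holds both terms of any sum, so each sum alone costs two symbols. Let the servers send
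\begin{align*}
z_1&=v_{12}+v_{13}+v_{14}, & z_2&=v_{12}-v_{23}-v_{24},\\
z_3&=v_{13}-v_{23}-v_{34}, & z_4&=v_{14}-v_{24}-v_{34}.
\end{align*}
Then $z_1+z_2-z_3-z_4=2(v_{12}+v_{34})$, and the other two sums are obtained in the same way. Four symbols replace six, because sums with \emph{different} storage patterns share transmissions. A large random graph contains every storage pattern many times. Our scheme aligns these patterns using an algebra in which each commutator of $r$ generators commutes with everything.

We also prove that \eqref{eq:new} is essentially the true trade-off on large clusters. Let $d\to\infty$ with $r=d^{o(1)}$ and $K=\omega(r^2d^{1/r})$. Then \eqref{eq:new} is optimal up to a constant factor, and up to a factor $1+o(1)$ if $r\to\infty$. This remains true when the allocation is chosen after seeing the graph, which is the other direction proposed in \cite{prakash}. For graph-independent allocations, we find the optimal load within absolute constants for all $d>0$ and $r\le K/2$. We also extend the achievability to general sparse graphs.

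The results have two main limitations. First, they are asymptotic: the scheme needs a number of vertices that is at least exponential in $d$, and we make no claim of practical speedup. Second, the converse treats the messages as unconstrained, as does the converse in \cite{prakash}. It does not apply to Map functions whose outputs are known to be related.

\medskip\noindent\textbf{Related Work.}
The law \eqref{eq:old} builds on coded distributed computing \cite{cdc}. Coding and combining are used together in \cite{ccdc} and \cite{camr}. Those schemes run many jobs on separate sets of files, with each output depending on all files of its job, and their placements are designed around this structure. The cost of a single sum of arbitrarily replicated inputs is characterized in \cite{yao}, whose unentangled case is the classical problem. Communication-efficient gradient coding \cite{ye} and linearly separable computation \cite{wan,khalesi,namboodiri} also study linear functions of replicated data, with the data assignment as part of the design. We know of no earlier scheme for sparse random graphs whose load is sublinear in $d$ for fixed $r$ and arbitrarily large $K$.

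The transpose of our code is a storage code in which each symbol has disjoint recovery sets of size $r$. The exponent $1/r$ is familiar from the rate bounds for such codes due to Katz and Trevisan \cite{kt} and to Tamo, Barg and Frolov \cite{tbf}. Our converse adapts the random-subset argument of \cite{kt}. To handle arbitrary allocations we plant one storage set inside the random subset, as in the proof of the spread lemma in \cite{mnsz}. The algebra behind the scheme is the enveloping algebra of a free nilpotent Lie ring. Its Poincar\'e--Birkhoff--Witt basis is classical \cite{reutenauer}, and we include a proof of the case we use.

\medskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\mathsf p_\lambda(D)=e^{-\lambda}\lambda^D/D!$. A cycle of a permutation is identified with its set of letters when convenient.

\section{Problem Setting}
We use the model of \cite{prakash}, with Reduce functions that are sums.

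\subsection{Computation Model}
Let $G$ be an undirected graph on $[n]$, possibly with loops, and let $\cN(i)$ be the neighborhood of $i$. Fix a finite abelian group $\Gamma$ with at least two elements, called \emph{symbols}. Examples are $\mathbb F_{2^T}$ and, for fixed-point arithmetic, $\mathbb Z/2^T\mathbb Z$. Mapping vertex $j$ produces an intermediate value $v_{i,j}\in\Gamma$ for each $i\in\cN(j)$. The Reducer of vertex $i$ must compute
\[
o_i=\sum_{j\in\cN(i)}v_{i,j}.
\]

\subsection{Distributed Implementation}
There are $K$ servers, and the computation load is an integer $r\in[K]$.

\noindent\textbf{Subgraph Allocation:} Server $k$ Maps a set $\mathcal M_k\subseteq[n]$ with $|\mathcal M_k|\le rn/K$. For each vertex $j$, the storage set $\cT_j=\{k:j\in\mathcal M_k\}$ must be nonempty. The storage sets may have different sizes.

\noindent\textbf{Reduce Allocation:} The vertices are partitioned into sets $\mathcal R_1,\dots,\mathcal R_K$ of size $n/K$, and server $k$ Reduces $\mathcal R_k$. We write $\mathcal A(r)$ for the set of all pairs of subgraph and Reduce allocations.

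\noindent\textbf{Shuffle:} The servers multicast messages over a shared link. The order of the senders, the message alphabets, and the encoding and decoding maps may depend on the graph and the allocation. A message may be any function of the sender's intermediate values and of the earlier messages. A Shuffle is \emph{feasible} if, for every choice of the values $v_{i,j}$, each server $k$ recovers $o_i$ for all $i\in\mathcal R_k$. All schemes constructed below are linear and use one round.

\begin{definition}[Communication Load]
Let $|\Gamma|^{b_k}$ be the product of the alphabet sizes of the messages of server $k$. The communication load is $\frac1n\sum_kb_k$.
\end{definition}
The load thus counts symbols per vertex. It is $n$ times the normalized load of \cite{prakash}.

\subsection{Problem Formulation}
Let $L_A(G)$ be the least load of a feasible Shuffle under allocation $A$. For a random graph $\mathcal G$ on $[n]$, define
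\[
L_n^*=\min_{A\in\mathcal A(r)}\E\big[L_A(\mathcal G)\big],
\qquad
L_n^\circ=\E\Big[\min_{A\in\mathcal A(r)}L_A(\mathcal G)\Big]\le L_n^*.
\]
The allocation is fixed in advance in $L_n^*$, and may depend on the graph in $L_n^\circ$.

We let $n\to\infty$ through multiples of $K\cdot K!$, so that all batches below have integer size. The symbols $L^*$ and $L^\circ$ denote arbitrary limit points of the two sequences, and our bounds hold for every limit point. Any asymptotics in $K$, $r$ or $d$ are taken after this limit.

\section{Main Results}
\noindent\textbf{Erd\H{o}s--R\'enyi Model:} In $\mathrm{ER}(n,p)$, each possible edge or loop is present independently with probability $p$. We write $d=np$.

\begin{theorem}\label{thm:main}
For $\mathrm{ER}(n,d/n)$ the following hold.
\begin{enumerate}
\item[(a)] For all $d\ge1$ and $1\le r\le K$,
\[
L^\circ,\ L^*\ \le\ (rd)^{1/r}-1+\frac1r .
\]
\item[(b)] Let $d\to\infty$ with $r=d^{o(1)}$ and $K=\omega(r^2d^{1/r})$. If $r$ is bounded, then $L^\circ$ and $L^*$ are both $\Theta(d^{1/r})$. If $r\to\infty$, then both equal
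\[
(1+o(1))\big(d^{1/r}-1\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of part (b), redundancy divides the exponent of $d$ until $r$ is about $\ln d$. For $r=\omega(\ln d)$ the optimal load is $(1+o(1))\frac{\ln d}r$. An inverse-linear law thus reappears, with $\ln d$ in place of $d$. Part (a) is proved in Section~\ref{sec:scheme} and part (b) in Section~\ref{sec:converse}.
\end{remark}

\noindent\textbf{Arbitrary Sparse Graphs:} The next result makes no assumption on community structure or on the shape of the degree distribution.

\begin{theorem}\label{thm:general}
Fix $1\le r\le K$ and $d>0$. Let $G_n$ be loopless graphs on $n$ vertices with average degree at most $d$ and maximum degree $o(n)$. Assign the vertex IDs uniformly at random. Then the ID-based allocation $\AC$ of Section~\ref{sec:scheme} satisfies
\[
\limsup_{n\to\infty}\E\big[L_{\AC}(G_n)\big]\le 2\Big(\big(r(d+1)\big)^{1/r}-1+\frac1r\Big).
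\]
\end{theorem}

\noindent\textbf{Clusters of Any Size:} For graph-independent allocations, the growth conditions of Theorem~\ref{thm:main}(b) can be removed at the cost of constant factors.

\begin{theorem}\label{thm:all}
For $\mathrm{ER}(n,d/n)$ with $d>0$ and $1\le r\le K/2$, we have $\Lambda/224\le L^*\le48\Lambda$, where
\[
\Lambda=\inf_{t\in\mathbb Z,\ t\ge r}\Big\{(1+d)^{1/t}-1+\frac Kr-\frac Kt\Big\}.
\]
\end{theorem}

\begin{remark}
The choice $t=r$ corresponds to coding with uniform replication, and $t\to\infty$ to plain combiners. For intermediate $t$, a few servers store some of the vertices once and use combiners. This frees enough space to replicate the other vertices $t$ times. The proof is in the appendices.
\end{remark}

On dense graphs the product rule fails in the opposite direction.

\begin{proposition}\label{prop:dense}
Fix $K$ and a divisor $r$ of $K$. For $\mathrm{ER}(n,p)$ with $np\to\infty$, we have $L_n^*\to K/r-1$. Combiners achieve this load without coding.
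\end{proposition}
This is consistent with \cite{ccdc}, whose gain comes from coding across jobs with different placements.

\section{Proposed Scheme and Proof of Achievability of Theorem~\ref{thm:main}}\label{sec:scheme}
We first describe a code for one highly structured collection of sums. We then show that almost all vertices of a random graph can be packed into copies of this code.

\subsection{Proposed Scheme}
\noindent\textbf{Subgraph and Reduce Allocation:} We use the allocation $\AC$ of \cite{prakash}. The vertices are divided by ID into $\binom Kr$ equal batches, and each batch is Mapped by its own set of $r$ servers. The sets $\mathcal R_k$ are consecutive ranges of IDs.

\noindent\textbf{Code Blocks:} For a finite set $W$, let $\Pi_r(W)$ be the set of permutations of $W$ with no cycle longer than $r$. For $\sigma\in\Pi_r(W)$, let $C(\sigma)$ be its set of cycles of length exactly $r$. Put $N_m=|\Pi_r([m])|$, and let $N_m^0$ count the permutations of $[m]$ all of whose cycles have length $r$. By convention $N_0=N_0^0=1$ and $N_{-1}=0$.

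The \emph{block of order $m$} has $m$ virtual servers, indexed by $[m]$. For each $\sigma\in\Pi_r([m])$ and $c\in C(\sigma)$, there is a value $v_{\sigma,c}\in\Gamma$ known to the $r$ virtual servers on $c$. The sums to be computed are
\[
o_\sigma=\sum_{c\in C(\sigma)}v_{\sigma,c},\qquad\sigma\in\Pi_r([m]).
\]
The following lemma is proved in Section~\ref{sec:block}.

\begin{lemma}\label{lem:block}
For each $\sigma$ that has a cycle shorter than $r$, one can choose a letter $\own(\sigma)$ on such a cycle, called its owner, so that the block of order $m$ has the following two one-round linear codes.
\begin{enumerate}
\item[(a)] Each virtual server sends $N_{m-1}$ symbols, and these symbols determine all the sums $o_\sigma$.
\item[(b)] The virtual servers send $mN_{m-1}-N_m+N_m^0$ symbols in total. If $\sigma$ has an owner, the owner recovers $o_\sigma$. Otherwise the transmitted symbols determine $o_\sigma$.
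\end{enumerate}
\end{lemma}

\noindent\textbf{Coded Shuffle:} A \emph{type of degree $D$} is a tuple $(k;Q_1,\dots,Q_D)$, where $k\in[K]$ and each $Q_l$ is an $r$-subset of $[K]$. List the neighbors of each vertex in an independent uniformly random order. A vertex in $\mathcal R_k$ with neighbors $j_1,\dots,j_D$ has type $(k;\cT_{j_1},\dots,\cT_{j_D})$.

The scheme has parameters $\lambda>0$ and $M\in\mathbb N$. Set
\[
x=(r\lambda)^{1/r},\qquad
\gamma_m=\frac{x^m}{m!}\exp\Big(-\sum_{l=1}^r\frac{x^l}{l}\Big).
\]
\begin{enumerate}
\item For each $0\le m\le M$, create $\lfloor\gamma_mn\rfloor$ copies of the block of order $m$. In each copy, assign each virtual server $a$ to an independent uniformly random real server $\theta(a)$.
\item Call each permutation $\sigma$ in each copy a \emph{slot}. If $C(\sigma)=\{c_1,\dots,c_D\}$, give the slot a type $(k;Q_1,\dots,Q_D)$ as follows. Set $k=\theta(\own(\sigma))$, or choose $k$ uniformly if there is no owner. Independently for each $l$, choose $Q_l$ uniformly among the $r$-sets containing $\theta(c_l)$.
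\item Match as many vertices as possible to distinct slots of the same type. If vertex $i$ is matched to $\sigma$, set $v_{\sigma,c_l}=v_{i,j_l}$ for each $l$. Fill unmatched slots with zeros.
\item Run the code of Lemma~\ref{lem:block}(b) in every copy, with $\theta(a)$ acting for $a$.
\item Serve each unmatched vertex with combiners. Each of its terms is assigned to one server that knows it, and each server sends one partial sum. This costs at most $K$ symbols per vertex.
\end{enumerate}
For $a\in c_l$, the server $\theta(a)$ belongs to $Q_l=\cT_{j_l}$, so it knows $v_{\sigma,c_l}$. The owner of a matched slot is played by the Reducer of the matched vertex. The Shuffle is therefore feasible for every outcome of the random choices. Hence $L_{\AC}(G)$ is at most its expected load over these choices.

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:analysis}
The exponential formula for the cycles of a permutation \cite{stanley} gives
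\[
\sum_{m\ge0}\frac{x^m}{m!}\sum_{\sigma\in\Pi_r([m])}\xi^{|C(\sigma)|}
=\exp\Big(\sum_{l=1}^{r-1}\frac{x^l}l+\xi\frac{x^r}r\Big),
\qquad
\sum_{m\ge0}\frac{x^m}{m!}N_m^0=e^{x^r/r}.
\]
Since $x^r/r=\lambda$, it follows that
\begin{equation}\label{eq:poisson}
\sum_{m\ge0}\gamma_m\,\big|\{\sigma\in\Pi_r([m]):|C(\sigma)|=D\}\big|=\mathsf p_\lambda(D).
\end{equation}
Using $m\gamma_m=x\gamma_{m-1}$, we also get
\begin{equation}\label{eq:cost}
\sum_m\gamma_mN_m=1,\qquad
\sum_m\gamma_m\,mN_{m-1}=x,\qquad
\sum_m\gamma_mN_m^0=\exp\Big(-\sum_{l=1}^{r-1}\frac{x^l}l\Big).
\end{equation}
If $\lambda\ge1$, then $x\ge1$, and the last quantity is at most $1/r$ because $\sum_{l<r}1/l\ge\ln r$. Every block has nonnegative cost. Hence, for $\lambda\ge1$ and every $M$, the load of step 4 is at most
\begin{equation}\label{eq:phi}
\varphi(\lambda):=(r\lambda)^{1/r}-1+\frac1r .
\end{equation}
It remains to show that few vertices are unmatched when $\lambda=d$.

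\emph{Slots.} The owner and the cycles in $C(\sigma)$ are pairwise disjoint, so the entries of a slot's type are independent. The law of each entry is invariant under permutations of $[K]$. The type is therefore uniform among the types of its degree. Let $\mathsf p_\lambda^M(D)\le\mathsf p_\lambda(D)$ be the sum in \eqref{eq:poisson} restricted to $m\le M$. The copies are independent and have bounded size. By the law of large numbers, the number of slots of a given type of degree $D$, divided by $n$, converges in probability to
\[
\mathsf p^M_\lambda(D)\,K^{-1}\tbinom Kr^{-D}.
\]

\emph{Vertices.} The degree of a vertex is binomial with parameters $n$ and $d/n$. Given degree $D$, its list of neighbors is a uniform list of $D$ distinct vertices. So the expected fraction of vertices having a given type of degree $D$ tends to
\[
\mathsf p_d(D)\,K^{-1}\tbinom Kr^{-D}.
\]
To see concentration, generate the order at each vertex from its own random ordering of $[n]$. Resampling one ordering changes the number of vertices of a given type by at most one. Resampling one edge changes it by at most two, and does so with probability at most $2d/n$. The Efron--Stein inequality gives variance $O(n)$, so the fraction converges in probability.

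Take $\lambda=d$. The slots have finitely many types, so the fraction of unmatched vertices converges, in probability and in mean, to $\epsilon_M=1-\sum_D\mathsf p_d^M(D)$. Thus $L^*\le\varphi(d)+K\epsilon_M$. By \eqref{eq:poisson}, $\epsilon_M\to0$ as $M\to\infty$. Since $L_n^\circ\le L_n^*$, this proves part (a). \hfill$\square$

\begin{remark}\label{rem:public}
Use Lemma~\ref{lem:block}(a) in step 4 instead. By \eqref{eq:cost}, for every $d>0$ the load is then at most $(rd)^{1/r}$, and every listener learns \emph{all} the sums. In an iterative algorithm, no further communication is needed to return the updated states to their Mappers.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:block}}\label{sec:block}
We represent each sum by a basis element of a noncommutative algebra, and make virtual server $a$ responsible for the words that end in the letter $a$.

\emph{Step 1: The algebra.} For a finite set $W$ of positive integers, let $F(W)$ be the free abelian group on the words that use each letter of $W$ exactly once. In particular $F(\emptyset)=\mathbb Z$. Elements on disjoint sets of letters are multiplied by concatenation, and $[P,P']=PP'-P'P$. A \emph{bracket} is a single letter, or an expression $[P,P']$ where $P$ and $P'$ are brackets on disjoint sets. Its length is its number of letters.

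For $t\ge0$, let $I_t(W)\subseteq F(W)$ be generated by those products of brackets in which some factor has length greater than $t$. Put $U_t(W)=F(W)/I_t(W)$. Multiplying such a product by a word on either side gives another such product, so concatenation is well defined on the quotients. If $P$ is a bracket of length $r$ and $a$ is a further letter, then $[P,a]$ has length $r+1$. Hence
\begin{equation}\label{eq:central}
\text{in $U_r$, a bracket of length $r$ commutes with every element on other letters.}
\end{equation}

\emph{Step 2: A basis of words.} Let $\sigma$ be a permutation of $W$. Write each cycle starting from its least letter, and list the cycles $c_1,\dots,c_q$ in decreasing order of their least letters. Let $\hat\sigma$ be the resulting word. The map $\sigma\mapsto\hat\sigma$ is a bijection onto the words of $F(W)$, since the cycles are recovered by cutting before each left-to-right minimum. For a cycle $c=(a_1\cdots a_l)$ written in this way, define
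\[
[c]=[\cdots[[a_1,a_2],a_3],\dots,a_l],\qquad P_\sigma=[c_1]\cdots[c_q].
\]
The only word of $[c]$ that starts with $a_1$ is $a_1\cdots a_l$, and it has coefficient one. Thus $P_\sigma$ equals $\hat\sigma$ plus an integer combination of lexicographically larger words. By triangularity, the $P_\sigma$ form a basis of $F(W)$. They remain a basis if any of them are replaced by the corresponding words $\hat\sigma$.

We claim that
\begin{equation}\label{eq:ideal}
I_t(W)=\operatorname{span}_{\mathbb Z}\{P_\sigma:\sigma\notin\Pi_t(W)\}.
\end{equation}
The inclusion $\supseteq$ is immediate. For the reverse inclusion, we first note that every bracket is an integer combination of elements $[c]$ on the same letters. Indeed, consider a bracket $[P,P']$. By antisymmetry we may assume that its least letter lies in $P$, and by induction on length that $P$ has the form $[c]$. Repeated use of the Jacobi identity $[X,[Y,Z]]=[[X,Y],Z]-[[X,Z],Y]$ then breaks $P'$ into single letters.

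Now take a product of $q$ brackets, one of them longer than $t$. Sort the factors by decreasing least letter, using $PP'=P'P+[P,P']$. The sorted product expands into elements $P_\sigma$ with $\sigma\notin\Pi_t(W)$. Each correction term is a product of $q-1$ brackets, one of which is still longer than $t$. Induction on $q$ proves \eqref{eq:ideal}. Consequently,
\begin{equation}\label{eq:words}
U_t(W)\text{ is free abelian with basis }\{\hat\sigma:\sigma\in\Pi_t(W)\}.
\end{equation}

\emph{Step 3: A basis adapted to the sums.} For $\sigma\in\Pi_r(W)$, let $\sigma'$ be the permutation formed by its cycles shorter than $r$. Define
\[
E_\sigma=\widehat{\sigma'}\prod_{c\in C(\sigma)}[c]\ \in U_r(W).
\]
By \eqref{eq:central}, the positions of the factors $[c]$ do not matter.

We show by induction on $|W|$ that the $E_\sigma$ span $U_r(W)$. Apply \eqref{eq:words} and \eqref{eq:ideal} with $t=r-1$. Together with \eqref{eq:central}, they show that $U_r(W)$ is spanned by two kinds of elements:
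\begin{itemize}
\item the words $\hat\sigma=E_\sigma$ with $\sigma\in\Pi_{r-1}(W)$;
\item the products $u\,[c]$, where $c$ is an $r$-cycle and $u\in U_r(W\setminus c)$.
\end{itemize}
By induction, $u$ is a combination of elements $E_\rho$. Moreover $E_\rho[c]=E_\sigma$, where $\sigma$ is $\rho$ with the cycle $c$ added. So the $E_\sigma$ span. By \eqref{eq:words}, their number equals the rank of the free abelian group $U_r(W)$, and hence they form a basis.

This basis has two properties that we need. First, let $c\in C(\sigma)$. Move $[c]$ to the right end of $E_\sigma$, expand it into words, and group these by their last letter. This gives elements $u_{\sigma,c,a}\in U_r(W\setminus\{a\})$ with
\begin{equation}\label{eq:split}
E_\sigma=\sum_{a\in c}u_{\sigma,c,a}\,a .
\end{equation}
Second, suppose that $\sigma'$ is nonempty, and let $\own(\sigma)$ be the last letter of $\widehat{\sigma'}$. Let $\sigma^-$ be obtained from $\sigma$ by deleting this letter from its cycle. This removes the last letter of $\widehat{\sigma'}$ and leaves $C(\sigma)$ unchanged. By \eqref{eq:central},
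\begin{equation}\label{eq:owner}
E_\sigma=E_{\sigma^-}\,\own(\sigma).
\end{equation}

\emph{Step 4: The codes.} Let $W=[m]$. Virtual server $a$ computes
\[
z_a=\sum_\sigma\ \sum_{c\in C(\sigma):\,a\in c}u_{\sigma,c,a}\otimes v_{\sigma,c}
\ \in\ U_r([m]\setminus\{a\})\otimes_{\mathbb Z}\Gamma .
\]
In the basis $\{E_\rho\}$, this is a list of $N_{m-1}$ symbols. Each is an integer combination of values known to $a$. By \eqref{eq:split},
\begin{equation}\label{eq:decode}
\sum_{a\in[m]}z_a\,a=\sum_\sigma\sum_{c\in C(\sigma)}E_\sigma\otimes v_{\sigma,c}=\sum_\sigma E_\sigma\otimes o_\sigma,
\end{equation}
where multiplication by $a$ acts on the first tensor factor. The $E_\sigma$ form a basis, so the lists $z_a$ determine every $o_\sigma$. This proves (a).

For (b), whenever $\sigma$ has an owner $a$, let $a$ withhold the $E_{\sigma^-}$-coordinate of $z_a$. By \eqref{eq:owner}, this symbol contributes only to the $E_\sigma$-coordinate of \eqref{eq:decode}. In particular, different permutations withhold different symbols, and $N_m-N_m^0$ symbols are saved. To compute $o_\sigma$, one needs only the transmitted symbols and, if $\sigma$ has an owner, the one symbol withheld for $\sigma$. The owner knows that symbol. \hfill$\square$

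\section{Converse for the Erd\H{o}s--R\'enyi Model}\label{sec:converse}
We derive a cut-set bound and average it over a random cut that is adapted to the allocation. For $Q\subseteq[K]$, let
\[
J(Q)=\{j:\cT_j\subseteq Q\},\qquad \nu(Q)=|J(Q)|/n .
\]

\begin{lemma}\label{lem:cut}
In any feasible Shuffle, $\sum_{k\in Q}b_k$ is at least the number of vertices that are Reduced outside $Q$ and have a neighbor in $J(Q)$.
\end{lemma}
\begin{proof}
For each such vertex $i$, choose one neighbor $j(i)\in J(Q)$. Let the values $v_{i,j(i)}$ vary freely, and set all other values to zero. The servers outside $Q$ then hold only zeros. By induction over the messages, everything they send or decode is determined by the messages of the servers in $Q$. Together they decode all the values $o_i=v_{i,j(i)}$. The messages from $Q$ must therefore determine these values.
\end{proof}

\begin{lemma}\label{lem:conv}
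Let $t\ge r$ be an integer, $\alpha=1-\frac r{t+1}$, and $y>0$. For $\mathrm{ER}(n,d/n)$,
\begin{align}
L^*&\ge\frac y{1+yr/(\alpha K)}\Big(1-\frac rK-\frac{(1+y)^t}{e\,\alpha d}\Big),\label{eq:conv1}\\
L^\circ&\ge\frac y{1+yr/(\alpha K)}\Big(1-\frac rK-\frac{3(1+y)^{t+1}}{y\,\alpha d}\Big).\label{eq:conv2}
\end{align}
\end{lemma}
\begin{proof}
Fix an allocation, and let $V_t=\{j:|\cT_j|\le t\}$. Since $\sum_j|\cT_j|\le rn$, we have $|V_t|\ge\alpha n$. The average of $|\cT_j|$ over $V_t$ is at most $r$, because only sets larger than $r$ were discarded.

Put $\tau=1/(1+y)$. Let $S_0$ contain each server independently with probability $\tau$. Independently choose $j$ uniformly from $V_t$, and set $S=S_0\cup\cT_j$. Then
\begin{equation}\label{eq:marg}
\Prob(k\in S)\le\tau':=\tau+(1-\tau)\frac r{\alpha K},\qquad
\E\Big[1-\frac{|S|}K\Big]\ge(1-\tau)\Big(1-\frac rK\Big).
\end{equation}
Also, for every $Q\subseteq[K]$,
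\begin{equation}\label{eq:density}
\Prob(S=Q)=\frac{\Prob(S_0=Q)}{|V_t|}\sum_{j\in V_t\cap J(Q)}\tau^{-|\cT_j|}
\le\frac{\nu(Q)}{\alpha\tau^t}\,\Prob(S_0=Q).
\end{equation}

Suppose first that the allocation is independent of the graph, and put $\ell_k=\E[b_k]/n$. A vertex has a neighbor in $J(Q)$ with probability at least $1-e^{-d\nu(Q)}$. Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:cutER}
\sum_{k\in Q}\ell_k\ge\Big(1-\frac{|Q|}K\Big)\big(1-e^{-d\nu(Q)}\big).
\end{equation}
By \eqref{eq:density} and the inequality $\nu e^{-d\nu}\le1/(ed)$,
\[
\E\Big[\Big(1-\frac{|S|}K\Big)e^{-d\nu(S)}\Big]
\le\frac{\E[1-|S_0|/K]}{e\,d\,\alpha\tau^t}=\frac{1-\tau}{e\,d\,\alpha\tau^t}.
\]
Averaging \eqref{eq:cutER} over $Q=S$ and using \eqref{eq:marg}, we obtain
\[
\tau'\sum_k\ell_k\ge(1-\tau)\Big(1-\frac rK-\frac1{e\,d\,\alpha\tau^t}\Big).
\]
Since $(1-\tau)/\tau=y$, this is \eqref{eq:conv1}.

For \eqref{eq:conv2}, consider vertex sets $I$ and $J$, not necessarily disjoint, with $|I||J|>3n^2/d$. At least $|I||J|/2$ distinct possible edges join them, so they have no edge between them with probability at most $e^{-3n/2}$. There are at most $4^n$ such pairs, and $4e^{-3/2}<1$. With probability $1-o(1)$, every such pair is therefore joined by an edge. On this event, Lemma~\ref{lem:cut} shows that \emph{every} allocation and feasible Shuffle satisfy
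\[
\frac1n\sum_{k\in Q}b_k\ge1-\frac{|Q|}K-\frac3{d\,\nu(Q)}\qquad\text{whenever }\nu(Q)>0.
\]
We always have $\nu(S)>0$, and \eqref{eq:density} gives $\E[1/\nu(S)]\le1/(\alpha\tau^t)$. Averaging over $S$ as before proves \eqref{eq:conv2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply \eqref{eq:conv2} with $t=r$, so that $\alpha=1/(r+1)$, and with
\[
(1+y)^r=\frac d{12(r+1)^3}.
\]
The right side tends to infinity because $r=d^{o(1)}$. Eventually $y\ge1/r$, so $(1+y)/y\le r+1$, and the last term in \eqref{eq:conv2} is at most $\frac1{4(r+1)}$. The assumption on $K$ gives $r/K\to0$ and $yr/(\alpha K)\to0$. Together with part (a), this yields
\[
\Big(1-\frac1{4(r+1)}-o(1)\Big)\bigg(\Big(\frac d{12(r+1)^3}\Big)^{1/r}-1\bigg)
\le L^\circ,\ L^*\le(rd)^{1/r}-1+\frac1r .
\]
For bounded $r$, both ends are $\Theta(d^{1/r})$.

Now let $r\to\infty$ and put $u=(\ln d)/r$. The two $r$-th roots above have the form $e^{u+\eta}$ with $|\eta|=O((\ln r)/r)$. For such $\eta$,
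\[
\Big|\frac{e^{u+\eta}-1}{e^u-1}-1\Big|\le|e^\eta-1|\Big(1+\frac1u\Big)
=O\Big(\frac{\ln r}r+\frac{\ln r}{\ln d}\Big)=o(1).
\]
Finally, $1/r=o(u)$ and $u\le e^u-1$. Both ends are therefore $(1+o(1))(d^{1/r}-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Split the servers into $K/r$ groups of size $r$ and the vertices into $K/r$ equal parts. Store one part on all servers of each group. Each Reducer needs one partial sum from each of the other groups, which gives load $K/r-1$.

For the converse, note that \eqref{eq:cutER} holds for every $n$, with $d=np$. Average it over $S=\cT_j$, where $j$ is uniform in $[n]$. Here $\Prob(k\in S)\le r/K$ and $\Prob(S=Q)\le\nu(Q)$. Hence
\[
\frac rK\,L_n^*\ge1-\frac rK-\sum_Q\nu(Q)e^{-d\nu(Q)}\ge1-\frac rK-\frac{2^K}{ed},
\]
and the last term tends to zero.
\end{proof}

\section{Achievability for Arbitrary Sparse Graphs}
We prove Theorem~\ref{thm:general} by using a separate supply of blocks for each degree. Fix $\Delta\in\mathbb N$. At most $dn/\Delta$ vertices have degree above $\Delta$, and combiners serve them with load at most $Kd/\Delta$. Isolated vertices cost nothing. Pass to a subsequence that attains the limit superior in the theorem and along which, for each $1\le D\le\Delta$, the fraction of vertices of degree $D$ converges to some $\beta_D$.

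The type of a vertex is determined by the IDs in its closed neighborhood and the order of its neighbors. There are no loops, so under random IDs the type of a vertex of degree $D\le\Delta$ is asymptotically uniform. For the same reason, two vertices of degree at most $\Delta$ with disjoint closed neighborhoods have asymptotically independent types, uniformly over such pairs. Let $D_{\max}$ be the maximum degree. The number of remaining pairs is at most $n(\Delta+1)(D_{\max}+1)=o(n^2)$. By Chebyshev's inequality, the fraction of vertices having a given type of degree $D$ converges in probability to $\beta_DK^{-1}\binom Kr^{-D}$.

To serve the vertices of degree $D$, run the scheme of Section~\ref{sec:scheme} with $\lambda=D$ and with $\lfloor2\beta_D\gamma_mn\rfloor$ copies of the block of order $m$. By \eqref{eq:phi}, these copies have load at most $2\beta_D\varphi(D)$. A slot of degree at least $D$ can be used as a slot of degree $D$ by setting its surplus values to zero. Its shortened type is still uniform. A Poisson variable with integer mean $D$ has median $D$, so $2\sum_{D'\ge D}\mathsf p_D(D')\ge1$. By the count of slots in Section~\ref{sec:analysis}, the limiting fraction of unmatched vertices therefore tends to zero as $M\to\infty$. Thus
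\[
\limsup_{n\to\infty}\E\big[L_{\AC}(G_n)\big]\le2\sum_{D=1}^\Delta\beta_D\varphi(D)+\frac{Kd}\Delta .
\]
The function $\varphi$ is positive, increasing and concave on $[1,\infty)$. By Jensen's inequality,
\[
\sum_{D=1}^\Delta\beta_D\varphi(D)\le\limsup_{n\to\infty}\frac1n\sum_i\varphi\big(|\cN(i)|+1\big)\le\varphi(d+1).
\]
Letting $\Delta\to\infty$ completes the proof. \hfill$\square$

\section{Conclusion and Future Work}
When Reducers need only sums, the inverse-linear law $d/r$ is far from the limit of coded graph analytics. For sparse Erd\H{o}s--R\'enyi graphs on sufficiently large clusters, the optimal load with a graph-independent allocation has order $(1+d)^{1/r}-1$. The gain comes from coding across sums with different storage patterns, and it is available where ordinary combiners have no effect.

Three questions remain open. For fixed $r\ge2$, our bounds do not determine the constant in front of $d^{1/r}$. Our packing needs many vertices of each type, and there are $K\binom Kr^D$ types of degree $D$, so it would be valuable to know how much of the gain survives when $n$ is polynomial in $d$. Finally, structured Map functions may allow further savings. For example, if all values leaving a vertex are equal, then multicasting that value has load one. Our schemes apply to such functions, but a different converse is needed.

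\appendices
\section{Achievability for Clusters of Any Size}
Throughout the appendices, $r\le K/2$ and
\[
f(t)=(1+d)^{1/t}-1,\qquad h(t)=\frac Kr-\frac Kt,
\]
so that $\Lambda=\inf_{t\ge r}\{f(t)+h(t)\}$. We use the elementary bounds $\frac{\ln(1+d)}t\le f(t)\le\frac dt$ and $t^{1/t}<1.45$. We first combine our blocks with the coded multicast of \cite{cdc,prakash}.

\begin{lemma}\label{lem:hybrid}
For every $d>0$ and every integer $1\le t\le r$, we have $L^*\le(td)^{1/t}/\lfloor r/t\rfloor$.
\end{lemma}
\begin{proof}
Let $g=\lfloor r/t\rfloor$ and $x=(td)^{1/t}$. Keep the allocation $\AC$, but form the blocks and their multiplicities with $t$ in place of $r$ and with $\lambda=d$. Give each copy one uniformly random Reducer $k$, shared by all of its slots. Assign each virtual server $a$ an independent uniform $g$-subset $\theta(a)$ of $[K]$. In the type of a slot, choose $Q_l$ uniformly among the $r$-sets containing $\bigcup_{a\in c_l}\theta(a)$, which has at most $tg\le r$ elements. Slot types are again uniform given their degree, so the matching argument of Section~\ref{sec:analysis} is unchanged.

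Use the code of Lemma~\ref{lem:block}(a). Each list $z_a$ can be computed by all servers in $\theta(a)$ and is needed only by $k$. For each server $k$ and each $g$-set $B$, concatenate the lists with Reducer $k$ and $\theta(a)=B$ into one list $Z_{k,B}$. By \eqref{eq:cost} and the law of large numbers, with probability $1-o(1)$ all these lists have length at most $(x+o(1))n/\big(K\binom Kg\big)$. They always have length $O(n)$. Nothing needs to be sent if $k\in B$.

For each set $S$ of $g+1$ servers and each $k\in S$, divide $Z_{k,S\setminus\{k\}}$ into $g$ nearly equal parts, one for each server in $S\setminus\{k\}$. Each server of $S$ pads its $g$ parts with zeros to a common length and multicasts their sum. Every other server of $S$ knows all of these parts except the one it needs, and recovers that part by subtraction. The limiting load of these transmissions is at most
\[
\binom K{g+1}\frac{g+1}g\cdot\frac x{K\binom Kg}=\frac xg\Big(1-\frac gK\Big)\le\frac xg.
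\]
Letting $M\to\infty$ proves the lemma.
\end{proof}

We deduce that
\begin{equation}\label{eq:sixteen}
L^*\le16f(r).
\end{equation}
If $\ln(1+d)\le1$, take $t=1$ to get $L^*\le d/r\le2f(r)$. If $\ln(1+d)\ge r$, then $f(r)\ge e-1$, and $t=r$ gives $L^*\le1.45(1+f(r))\le3f(r)$. Otherwise take $t=\lceil\ln(1+d)\rceil$, which is at most $\min\{r,2\ln(1+d)\}$. Then $(td)^{1/t}\le1.45e<4$ and $\lfloor r/t\rfloor\ge r/(2t)$, so $L^*\le8t/r\le16f(r)$.

Storing all vertices on $\lceil K/r\rceil$ servers and using combiners gives a second bound,
\begin{equation}\label{eq:comb}
L^*\le\lceil K/r\rceil\le\frac{3K}{2r}.
\end{equation}

We now prove that $L^*\le48(f(t)+h(t))$ for every $t\ge r$. The case $t=r$ is \eqref{eq:sixteen}. If $t\ge2r$, then $h(t)\ge K/(2r)$ and \eqref{eq:comb} suffices. If $r<t<2r$ and $f(t)\le1$, then $f(r)\le(1+f(t))^2-1\le3f(t)$ and \eqref{eq:sixteen} suffices.

The remaining case is $r<t<2r$ and $f(t)>1$. Put $K_0=\lceil2h(t)\rceil\le2h(t)+f(t)$. If $K_0\ge K/r$, then \eqref{eq:comb} gives $L^*\le K_0$. Otherwise, let $K_0$ servers store disjoint sets of $rn/K$ vertices each. The number of other servers is $K-K_0>K-K/r\ge2r-2$, so it is at least $t$. Divide the remaining vertices into equal batches, one for each $t$-subset of these other servers. The storage constraint is
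\[
t\Big(1-\frac{K_0r}K\Big)\le(K-K_0)\frac rK,
\qquad\text{equivalently}\qquad t-r\le(t-1)\frac{K_0r}K .
\]
It holds because $K_0r/K\ge2(t-r)/t$ and $t\ge2$.

Each of the first $K_0$ servers sends one partial sum per vertex. The number of neighbors of a vertex among the remaining vertices is asymptotically Poisson with some mean $d'\le d$, and their storage sets are asymptotically uniform. Apply the scheme of Remark~\ref{rem:public} on the other $K-K_0$ servers, with $t$ in place of $r$ and $\lambda=d'$. Every listener decodes in that scheme, so the Reducer can be omitted from the types. The remaining partial sums are thus delivered with load at most $(td)^{1/t}$. In total,
\[
L^*\le K_0+1.45\,(1+f(t))\le2h(t)+4f(t).
\]
Hence $L^*\le48\Lambda$. \hfill$\square$

\section{Converse for Clusters of Any Size}
For $t\ge r$ write $\alpha_t=1-\frac r{t+1}$, and note that $\alpha_tK/r=h(t+1)$. Since $r/K\le1/2$, inequality \eqref{eq:conv1} implies
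\begin{equation}\label{eq:simple}
L^*\ge\tfrac18\min\{y,\ h(t+1)\}\qquad\text{whenever }y>0\text{ and }(1+y)^t\le\tfrac e4\,\alpha_td .
\end{equation}

Assume first that $d\ge10$. The function $f$ decreases to zero, while $h$ increases from $h(r)=0$ to $K/r$. Let $s\ge r$ be the largest integer with $h(s)\le f(s)$. Evaluating the objective at $s$ and at $s+1$ gives
\[
\Lambda\le2\min\{f(s),\ h(s+1)\}.
\]

\emph{Case $f(s)\ge7$.} Take $t=s$ and $1+y=(1+f(s))/4$, so that $y\ge f(s)/7$. Since $\alpha_s\ge1/(s+1)$,
\[
(1+y)^s=\frac{1+d}{4^s}\le\frac{1.1\,d}{4^s}\le\frac{e\,d}{4(s+1)}\le\frac e4\,\alpha_sd .
\]
Then \eqref{eq:simple} gives $L^*\ge\Lambda/112$.

\emph{Case $f(s)<7$.} Take $t=2s$ and $1+y=(1+d)^{1/(4s)}$. Then $\alpha_t\ge1/2$ and $h(t+1)\ge1$. Also $(1+y)^t=\sqrt{1+d}\le ed/8$. By concavity of the logarithm,
\[
y\ge\tfrac14\ln(1+f(s))\ge\tfrac{\ln8}{28}f(s)\ge f(s)/14 .
\]
As $f(s)/14<1$, \eqref{eq:simple} gives $L^*\ge f(s)/112\ge\Lambda/224$.

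Finally, let $d<10$. By concavity, $1-e^{-d\nu}\ge\frac d{10}(1-e^{-10\nu})$. The numbers $10\ell_k/d$ therefore satisfy \eqref{eq:cutER} with $10$ in place of $d$. The proof of \eqref{eq:conv1} used no other property of the $\ell_k$ except nonnegativity. So \eqref{eq:simple} holds for $10L^*/d$ with $10$ in place of $d$. Take $t=2r$ and $1+y=11^{1/(4r)}$. The condition in \eqref{eq:simple} holds as in the previous case, and $y\ge1/(2r)$. We obtain
\[
L^*\ge\frac d{160\,r}\ge\frac{f(r)}{160}\ge\frac\Lambda{160}.
\]
This completes the proof of Theorem~\ref{thm:all}. \hfill$\square$

\end{document}
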